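# Gradient-Based Empirical Risk Minimization without Access to the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Makur, and Shah showed that empirical risk minimization (ERM) becomes cheaper when the gradient of the loss is $\eta$-Hölder smooth in $d$-dimensional data. Their algorithm reads the training samples and queries the loss at virtual ones. We ask what this smoothness is worth to a *blind* algorithm, which never sees a sample and can only request the gradient of the $i$th summand. Without smoothness in the data, deterministic blind algorithms need about $\sqrt\sigma$ passes over the $n$ samples, where $\sigma$ is the condition number. We prove that with it, for polynomially large $n$ and parameter dimension $p$, the optimal number of passes is
$$\min\big\{\sigma^{1/3},\,(p/\epsilon)^{d/(3d+2\eta)}\big\}$$
up to sub-polynomial factors, where $\epsilon$ is the (normalized) accuracy. Thus, any amount of smoothness in unobserved data lowers the exponent of the condition number from $1/2$ to $1/3$, and at high accuracy no finite amount lowers it further. We also give a blind algorithm that uses $\tilde O((p/\epsilon)^{d/(2\eta)}(n+\sqrt\sigma))$ queries for every $n$. A key step is a nearly sharp bound on the number of pairs of points that Hölder functions can separate in succession.

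**Keywords:** Empirical risk minimization · Oracle complexity · Hölder smoothness · Finite sums

## 1 Introduction

*Empirical risk minimization* (ERM) is commonly written in two ways. Optimization theory treats it as a finite sum, while statistics keeps the training samples $x^{(1)},\dots,x^{(n)}\in[0,1]^d$ in view:
$$F(\theta)\triangleq\frac1n\sum_{i=1}^n f_i(\theta)=\frac1n\sum_{i=1}^n f(x^{(i)};\theta),\qquad F_*\triangleq\min_{\theta\in\mathbb R^p}F(\theta).\tag{1}$$
Jadbabaie, Makur, and Shah [11] observed that the second form carries useful information. When $\nabla_\theta f$ is $\eta$-Hölder in $x$, their LPI-GD algorithm interpolates it from a grid of virtual samples. For a fixed condition number, it finds an $\epsilon$-approximate solution deterministically with $\tilde O((p/\epsilon)^{d/(2\eta)})$ gradient queries, whatever the value of $n$.

Passing from the first form to the second changes two things. The problem class shrinks, because the loss is smooth in the data. The algorithm also gains power, because it sees the samples and may query new ones. This paper separates the two effects:

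> *How much does smoothness in the data help an algorithm that never sees the data?*

We call such an algorithm *blind*. Standard finite sum methods are all blind. A guarantee for a blind algorithm only needs a smooth low-dimensional parametrization of the summands to *exist*, so the $x^{(i)}$ may be latent variables that nobody can compute.

Like LPI-GD, our algorithms are deterministic. Table 1 summarizes the results.

**Table 1.** Blind oracle complexities for strongly convex losses. Here $\sigma$ is the condition number, and $S$, defined in (2), is proportional to $p/\epsilon$. Sub-polynomial factors are omitted.

| Smooth in data | Algorithms | Oracle complexity |
|---|---|---|
| No | Deterministic | $n\sqrt\sigma$, tight [16, 21] |
| No | Randomized | $n+\sqrt{n\sigma}$, tight [1, 21] |
| Yes, large $n$ | Deterministic | $n\min\{\sigma^{1/3},S^{d/(3d+2\eta)}\}$, tight (Theorems 1 and 2) |
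| Yes, any $n$ | Deterministic | at most $S^{d/(2\eta)}(n+\sqrt\sigma)$ (Proposition 2) |

Our main contributions are as follows.

1. We give a blind algorithm that makes essentially $\min\{\sigma^{1/3},S^{d/(3d+2\eta)}\}$ passes over the data, for every $d$ and every $\eta>0$ (Theorem 1).
2. We prove a matching lower bound for all deterministic blind algorithms (Theorem 2).
3. We show that for very smooth, ill-conditioned losses, a deterministic blind algorithm beats even the randomized lower bound for general finite sums (Proposition 2).
4. We bound the number of pairs of points that Hölder functions can separate in succession (Proposition 1). This replaces the interpolation guarantees of [11], which a blind algorithm cannot use.

The rest of this section reviews earlier work and fixes the setting. Section 2 presents the results and the algorithm. Sections 3 to 5 contain the proofs, and Section 6 concludes.

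### 1.1 Related Literature

LPI-GD was accelerated by Trimbach, Nguyen, and Uribe [20]. Lee, Lu, and Makur [13] extended the approach to larger $d$ and to non-convex losses. All these methods use sample locations and virtual samples. The closest work in spirit is the federated method FedLRGD [12], which learns linear relations among sample gradients without exchanging samples. Its analysis assumes that matrices of partial derivatives at distinct samples and parameters are invertible, with polynomially bounded inverses. We make no such assumption.

For general finite sums, Woodworth and Srebro [21] proved lower bounds of $\Omega(n\sqrt\sigma)$ for deterministic algorithms and $\Omega(n+\sqrt{n\sigma})$ for randomized ones. Up to logarithms, these are attained by accelerated gradient descent [16] and by Katyusha [1]. To our knowledge, $\tilde O(n\sqrt\sigma)$ was also the best deterministic blind bound in terms of $\sigma$ under smoothness in the data. Other kinds of missing information are studied in [4], where indices are hidden, and in [10], where a few exceptional summands must be found. Clustering and stratification have been used to speed up randomized methods [2, 22], as has Carathéodory's theorem [7].

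We borrow several techniques. The outer loop is the accelerated inexact proximal method of Monteiro and Svaiter [15]. Strata are refined by ball growing [5], and the query schedule plays the role of a randomness extractor [17]. Proposition 1 bounds a quantity resembling the eluder dimension [18], and we use it as one uses the size bound for greedy spanners [3]. Its proof combines subgraphs of maximal density, as in [19], with the mean value argument that bounds the dimension of spaces of harmonic functions [14]. The determinant argument for Proposition 2 is akin to that of [9]. Our lower bound adapts the resisting oracle of [21] and the soft projection of [6].

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\nu$ for the uniform distribution on $[n]$. The Kullback–Leibler divergence is denoted $\mathrm{KL}$. We regard $d$ and $\eta$ as fixed, and put $l=\lceil\eta\rceil-1$ and $D=\binom{l+d}{d}$. Implied constants depend only on $d$, $\eta$, and the constants $\gamma$ and $c$ where these appear.

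### 1.3 Smoothness Assumptions and Approximate Solutions

A function $g:[0,1]^d\to\mathbb R$ is *$(\eta,L)$-Hölder* if it is $l$ times differentiable and
$$|\nabla^sg(x)-\nabla^sg(x')|\le L\|x-x'\|_1^{\eta-l}$$
for all $x,x'$ and all multi-indices with $|s|=l$. We adopt the three assumptions of [11].

1. **Smoothness in parameter:** each $\nabla_\theta f(x;\cdot)$ is $L_1$-Lipschitz.
2. **Smoothness in data:** each $\frac{\partial f}{\partial\theta_j}(\cdot;\theta)$ is $(\eta,L_2)$-Hölder.
3. **Strong convexity:** each $f(x;\cdot)$ is $\mu$-strongly convex.

We also assume a known bound $F(0)-F_*\le\Delta$. The minimizer of $F$ is $\theta_*$, and $\theta$ is an *$\epsilon$-approximate solution* if $F(\theta)-F_*\le\epsilon$. Define $\sigma\triangleq L_1/\mu$ and
$$S\triangleq\max\Big\{1,\frac{pL_2^2}{\mu\epsilon}\Big\},\qquad K_*\triangleq\min\big\{\sigma^{1/3},S^{d/(3d+2\eta)}\big\},\qquad M\triangleq\max\Big\{2,\sigma,S,\frac\Delta\epsilon,\log n\Big\}.\tag{2}$$

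Replacing $f$ by $\epsilon^{-1}f(x;\sqrt{\epsilon/\mu}\,\theta)$ preserves these quantities. **All algorithms and proofs therefore take $\mu=\epsilon=1$.** Then $F(0)-F_*\le M$ and $\|\theta_*\|\le\sqrt{2M}$. We put
$$h(x;\theta)\triangleq\nabla_\theta f(x;\theta)-\nabla_\theta f(x;0),\qquad h_i(\theta)\triangleq h(x^{(i)};\theta).$$
Every unit vector $u$ has $\|u\|_1\le\sqrt p$, so
$$\langle u,h(\cdot;\theta)\rangle\text{ is }(\eta,2\sqrt S)\text{-Hölder and is bounded by }\sigma\|\theta\|.\tag{3}$$

### 1.4 Oracle Complexity

A *blind algorithm* knows $n,p,d,\eta,L_1,L_2,\mu,\Delta,\epsilon$. It learns about the instance only through the oracle
$$(i,\theta)\mapsto\nabla_\theta f(x^{(i)};\theta).$$
Let $\Gamma$ be the smallest worst-case number of queries with which a deterministic blind algorithm finds an $\epsilon$-approximate solution, over all admissible losses and datasets. A *full pass* at $\theta$ queries all $n$ indices there. Our algorithms begin with a full pass at $0$, after which each value $h_i(\theta)$ costs one query.

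## 2 Main Results and Discussion

### 2.1 Successive Separation by Hölder Functions

A blind algorithm can group together samples whose gradients have agreed so far. It is then surprised whenever two members of a group disagree. The following result limits the number of large surprises.

**Proposition 1 (Successive Separation).** *Fix $\gamma\in(0,1)$ and $c\ge1$, and let $M$ be sufficiently large. Let $1\le N\le M^c$ and $\tau\ge N^{-\eta/d}$. Suppose that $g_1,\dots,g_m$ are $(\eta,1)$-Hölder functions bounded by $M^c$, and that the points $x_t,x_t'\in[0,1]^d$ satisfy*
$$|g_t(x_t)-g_t(x_t')|>M^\gamma\tau\quad\text{for all }t,\qquad |g_t(x_s)-g_t(x_s')|\le\tau\quad\text{for all }s<t.$$
*Then $m\le M^\gamma N$.*

Proposition 1 is proved in Section 3. Disjoint bumps separate about $N$ pairs by about $N^{-\eta/d}$ each, so the exponent $\eta/d$ is sharp. The difficulty is that for $\eta>1$, the functions vary by far more than $N^{-\eta/d}$ on a cube of volume $1/N$.

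### 2.2 Blind Gradient Descent using Learned Strata

#### 2.2.1 Description of Algorithm

The algorithm has three layers: an accelerated outer loop, a proximal solver that tolerates wrong gradients, and a gradient estimator.

**Outer loop.** Let $K\in\mathbb N$. Suppose that for any $y$ we can find $\theta$ with
$$\|\nabla F(\theta)+K^2(\theta-y)\|\le\tfrac18\big(\sqrt K+K^2\|\theta-y\|\big).\tag{4}$$
Put $\alpha_k=k/(2K^2)$ and $A_k=\alpha_1+\dots+\alpha_k$, with $A_0=0$. An *epoch* starts from $\theta_0=z_0$. For $k=1,\dots,4K$, it computes
$$y_k=\frac{A_{k-1}\theta_{k-1}+\alpha_kz_{k-1}}{A_k},\qquad\theta_k\text{ satisfying (4) at }y_k,\qquad z_k=z_{k-1}-\alpha_k\nabla F(\theta_k).$$
We run $\lceil\log_4(2M)\rceil$ epochs. The first starts at $0$, and each later one starts at the preceding $\theta_{4K}$.

**Parameters.** Fix $\gamma\in(0,\frac1{20}]$, and let $B$ be the power of two in $[M^\gamma,2M^\gamma)$. Set
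$$K=\lceil K_*\rceil,\quad J=\lceil1/\gamma\rceil,\quad\lambda_j=K^2B^j,\quad w_j=B^{-2j},\quad C_j=4^{J+1-j},\quad R_j=M^2(5M)^j.$$
All queries will lie in the ball $\mathcal B=\{\theta:\|\theta\|\le R_{J+1}\}$, where $\|h(x;\theta)\|\le H\triangleq MR_{J+1}$. Also set
$$T=B^3K,\quad\xi=T^{-1/2},\quad\tau=2\sqrt S\,T^{-\eta/d},\quad r=\min\{\tau,M^{-1}\},\quad\omega=\frac{\xi^2}{M^2H},\quad\rho=\frac{r\xi\omega}{4M}.$$
By (3) and Proposition 3 in the appendix, $[0,1]^d$ can be divided into $N_0=M^{O(1)}$ *cells* such that
$$\|h(x;\theta)-h(x';\theta)\|\le\rho\quad\text{whenever }x,x'\text{ share a cell and }\theta\in\mathcal B.\tag{5}$$
The algorithm uses only the number $N_0$. Finally, put
$$N_1=\lceil3M\rceil N_0,\qquad b=\lceil\omega w_Jn/N_1\rceil.$$

**Proximal solver.** To obtain (4) at $y$, we call $\mathrm{Solve}_0(y)$ with the tolerance
$$\mathrm{tol}(\theta)\triangleq\frac{\sqrt K+K^2\|\theta-y\|}{8C_0}.$$
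The routine $\mathrm{Est}(\theta,w)$, described below, estimates $\nabla F(\theta)$ at a nominal cost of $w$ passes. We call $w$ the *weight* of the call.

> **Algorithm 1:** $\mathrm{Solve}_j(c)$, for $0\le j\le J$.
>
> Make *attempts* until one returns. An attempt sets $\theta\leftarrow c$ and repeats these steps at most $B^2$ times.
>
> 1. If $\|\theta\|>R_{j+1}$, abandon the attempt.
> 2. Set $v\leftarrow\mathrm{Est}(\theta,w_j)+\lambda_j(\theta-c)$.
> 3. If $\|v\|\le(C_j-1)\,\mathrm{tol}(\theta)$, return $\theta$.
> 4. If $j<J$, set $\theta\leftarrow\mathrm{Solve}_{j+1}\big(\frac1Bc+(1-\frac1B)\theta\big)$. If $j=J$, set $\theta\leftarrow\theta-v/(2\lambda_J)$.

**Gradient estimator.** We maintain disjoint *strata* $G\subseteq[n]$, starting with the single stratum $[n]$. Indices in no stratum are called *discarded*. The *panel* of $G$ consists of its $\min\{b,|G|\}$ smallest indices.

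To *refine* at $\theta$, make a full pass and process each stratum as follows. Pick a remaining member $i$, and let $Z_k$ be the set of remaining members $j$ with $\|h_j(\theta)-h_i(\theta)\|\le k\rho$. Take the least $k\ge0$ with $|Z_{k+1}|\le(1+\omega)|Z_k|$. Make $Z_k$ a new stratum, discard $Z_{k+1}\setminus Z_k$, and repeat on the members outside $Z_{k+1}$.

Given $\theta$ and vectors $a=(a_G)$, one for each stratum, define
$$\phi_a(i)\triangleq\min\{1,\|h_i(\theta)-a_G\|/r\}\quad\text{for }i\in G,$$
with $\phi_a(i)=0$ for discarded $i$. The *dispersion* under a distribution $\pi$ on $[n]$ is
$$s(\pi)\triangleq\min_a\|\phi_a\|_{L^2(\pi)}.$$
Batches are read consecutively from a fixed sequence of indices, the *schedule*. It is supplied by Lemma 2 and does not depend on the instance.

> **Algorithm 2:** $\mathrm{Est}(\theta,2^{-k_0})$.
>
> For $k=k_0,k_0-1,\dots,1$ (no iterations if $k_0=0$):
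>
> 1. Take the next $\lceil2^{-k}n\rceil$ entries of the schedule as a *batch of weight* $2^{-k}$, with empirical distribution $\pi$. Query the batch and all panels at $\theta$.
> 2. If two queried members of one stratum have $\|h_i(\theta)-h_j(\theta)\|>B\tau$, raise an *alarm* and leave the loop.
> 3. If $s(\pi)\le3k\xi$, return $\nabla F(0)+\sum_G\nu(G)a_G$ for a minimizing $a$. When $G$ misses the batch, take $a_G=h_j(\theta)$ for a panel member $j$.
>
> If nothing has been returned, refine at $\theta$ and return $\nabla F(\theta)$.

#### 2.2.2 Analysis of Algorithm

**Theorem 1 (Oracle Complexity).** *For every $d\in\mathbb N$, $\eta>0$, and $\gamma>0$, there is a constant $C$ such that $n\ge M^C$ implies*
$$\Gamma\le CM^\gamma\,n\min\big\{\sigma^{1/3},\,S^{d/(3d+2\eta)}\big\}.$$

Theorem 1 is proved in Section 4.4. The next result, proved in Section 5, shows that both exponents are optimal.

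**Theorem 2 (Lower Bound).** *For every $d\in\mathbb N$ and $\eta>0$, there is a constant $C$ such that if $n\ge K_*\ge C$, $p\ge CK_*^7\log n$, and $\Delta\ge6\epsilon$, then*
$$\Gamma\ge C^{-1}\,n\min\big\{\sigma^{1/3},\,S^{d/(3d+2\eta)}\big\}.$$

Theorem 1 requires many samples. The following bound, proved in Section 4.5 with a simpler algorithm, holds without that restriction.

**Proposition 2 (Arbitrary Sample Sizes).** *For every $n$,*
$$\Gamma=O\big(S^{d/(2\eta)}(n+\sqrt\sigma)\log^3M\big).$$

We close with three remarks.

Firstly, the exponents have a simple interpretation. Over $K$ passes, an adversary can hide a different group of $n/K$ samples in each pass. Such a group contributes curvature $L_1/K$ to $F$. Since $K$ groups must fit in $[0,1]^d$, it contributes a gradient of size $\sqrt pL_2K^{-1-\eta/d}$. A hard chain of length $K$ needs curvature $\mu K^2$ and gradient $\sqrt{K\mu\epsilon}$ in each link. These two requirements give $K\lesssim K_*$.

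Secondly, Proposition 2 covers the very smooth regime emphasized in [11]. Suppose that $\sigma=n^2$, $S^{d/(2\eta)}\le n^{1/4}$, and $M=n^{O(1)}$. Then $\Gamma=\tilde O(n^{5/4})$. In comparison, general finite sums with this condition number require $\Omega(n^{3/2})$ queries at high accuracy, even with randomization [21, Theorem 8].

Thirdly, Theorems 1 and 2 concern deterministic query complexity. In the regime of Theorem 1, randomized methods need only $\tilde O(n)$ queries [1]. We have not optimized $C$, the schedule is shown to exist by a random construction, and arithmetic is not counted.

## 3 Proofs for Successive Separation

### 3.1 Proof of Proposition 1

Symbols introduced in this proof are local to it. Suppose that the claim fails, and truncate the sequence so that $m=\lceil M^\gamma N\rceil$.

**Reduction to a graph.** Divide $[0,1]^d$ into $\lceil N^{1/d}\rceil^d=O(N)$ equal cubes. Form a bipartite multigraph on two copies of the set of cubes, in which edge $s$ joins the cube of $x_s$ to the cube of $x_s'$.

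By Proposition 3, each $g_t$ is within $O(\tau)$ of a polynomial on each cube $v$. Divide its coefficients by a suitable constant multiple of $\tau$, and call the result $g_t(v)\in\mathbb R^D$. Each edge $s=vv'$ then defines a linear functional
$$c_s(g)=\langle u_{s,v},g(v)\rangle-\langle u_{s,v'},g(v')\rangle,$$
where the evaluation vectors $u_{s,v}$ have norm at most $1$. For some $H=M^{O(1)}$ with $H\geq1$, we have
$$\|g_t(v)\|\le H,\qquad|c_t(g_t)|\ge M^{\gamma/2},\qquad|c_s(g_t)|\le1\quad(s<t).\tag{6}$$

**A dense subgraph.** Let $\beta=\gamma/(3c)$, and let $e(Z)$ count the edges inside a vertex set $Z$. Restrict to a nonempty set $V$ that maximizes $e(V)/|V|^{1+\beta}$. Put $q=|V|$ and $\delta=e(V)/q$. Comparison with the whole graph gives $\delta\ge M^{\gamma/2}$.

Split each vertex into copies of degree at most $\lceil\delta\rceil\le2\delta$, each carrying the same vectors $g_t(v)$. At most $3q$ vertices result. By maximality, every set $Z$ of them satisfies
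$$e(Z)\le\delta q\,(|Z|/q)^{1+\beta}.\tag{7}$$

**Pruning.** We now delete edges. For the current edge set, define
$$\Sigma_v=H^{-2}I_D+\sum_{s\ni v}u_{s,v}u_{s,v}^{\mathrm T},\qquad\Psi=\sum_v\log\det(H^2\Sigma_v).$$
Then $0\le\Psi\le\Lambda q$, where $\Lambda=3D\log(1+2\delta H^2)=O(\log M)$. Deleting edges can only decrease $\Psi$.

To *prune* is to delete edges, one at a time, for as long as some edge has $u_{s,v}^{\mathrm T}\Sigma_v^{-1}u_{s,v}>2\Lambda/\delta$ at an endpoint. By the matrix determinant lemma, each such deletion lowers $\Psi$ by at least $2\Lambda/\delta$. So at most $\delta q/2$ edges can ever be pruned.

Let $R=\lceil M^{\gamma/4}\rceil$. Prune once. Then, while at least $R$ edges remain, perform a *round*: delete the $R$ edges of largest index and prune again. There are at least $\delta q/(2R)-1\ge2\Lambda q$ rounds, so some round lowers $\Psi$ by at most $1/2$.

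Stop after that round. Let $\mathcal R$ be the $R$ edges deleted at its start, and let $E$ be the remaining edges. During the round, each $\Sigma_v$ decreased in the Löwner order and kept more than half its determinant. It is therefore at least half its earlier value. Define $|g|_v^2\triangleq g(v)^{\mathrm T}\Sigma_vg(v)/\delta$. The Cauchy–Schwarz inequality gives
$$\langle u_{s,v},g(v)\rangle^2\le4\Lambda|g|_v^2\qquad\text{for }s\in E\cup\mathcal R\text{ and }v\in s.\tag{8}$$

**A mean value inequality.** For $a\in\mathbb R^{\mathcal R}$, put
$$g_a=\sum_{t\in\mathcal R}a_tg_t,\qquad Q_0(a)=\frac1q\sum_v|g_a|_v^2,\qquad Q(a)=Q_0(a)+R\|a\|^2.$$
We claim that
$$\max_v|g_a|_v^2\le M^{\gamma/8}Q(a).\tag{9}$$
By homogeneity we may assume $R\|a\|^2=1$, so that $\|a\|_1\le1$. Every edge of $E$ precedes every edge of $\mathcal R$. Hence (6) gives $|c_s(g_a)|\le1$ for $s\in E$, and $\|g_a(v)\|\le H$.

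Suppose that $|g_a|_v=z\ge4$. The squares of the numbers $\langle u_{s,v},g_a(v)\rangle$, over the edges of $E$ at $v$, sum to at least $\delta z^2-1$. Those of magnitude below $z/2$ contribute at most $\delta z^2/2$. By (8), at least $\delta/(16\Lambda)$ of the numbers have magnitude at least $z/2$. At the other end $v'$ of such an edge, the corresponding magnitude is at least $z/2-1\ge z/4$. So (8) gives $|g_a|_{v'}\ge z/(8\sqrt\Lambda)$.

Let $\zeta(z)=|\{v:|g_a|_v\ge z\}|/q$. Each edge is counted at most twice in the preceding argument, so (7) yields
$$\zeta\big(z/(8\sqrt\Lambda)\big)^{1+\beta}\ge\frac{\zeta(z)}{32\Lambda}\qquad(z\ge4).$$
Let $z_0=\max_v|g_a|_v$, so that $\zeta(z_0)\ge1/q$. Choose a constant $k$ with $q^{(1+\beta)^{-k}}\le M^{\gamma/16}$. If $z_0<(8\sqrt\Lambda)^k$, then (9) is immediate. Otherwise, $k$ iterations give
$$Q_0(a)\ge z_0^2\,(64\Lambda)^{-k}(32\Lambda)^{-k}M^{-\gamma/16}.$$
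This also implies (9), because $\Lambda=O(\log M)$.

**Counting dimensions.** Each quadratic form $a\mapsto|g_a|_v^2$ has rank at most $D$. By (9), the trace of $Q_0$ relative to $Q$ is at most $3DM^{\gamma/8}$. Hence $Q_0\le Q/2$ on a subspace of codimension at most $6DM^{\gamma/8}$.

On this subspace $Q(a)\le2R\|a\|^2$. By (8) and (9), the matrix $X=(c_s(g_t))_{s,t\in\mathcal R}$ satisfies there
$$\|Xa\|\le6R\sqrt\Lambda\,M^{\gamma/16}\|a\|.$$

Set the entries with $s<t$ to zero. By (6), this changes $X$ by at most $R$ in operator norm. The result is triangular, with determinant at least $M^{\gamma R/2}$ in magnitude. On the other hand, all its singular values are at most $2RH$, and all but at most $6DM^{\gamma/8}$ of them are at most $M^{\gamma/3}$. Therefore
$$M^{\gamma/2}\le M^{\gamma/3}(2RH)^{6DM^{\gamma/8}/R}.$$
The last factor tends to $1$ as $M\to\infty$, a contradiction. ∎

### 3.2 Application to Gradients

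We return to the parameters of Section 2.2.1. The *gap* of a pair of indices $(i,j)$ at $\theta$ is $\|h_i(\theta)-h_j(\theta)\|$.

**Lemma 1 (Separation of Gradients).** *Let $M$ be sufficiently large and $\tau'\ge\tau$. Consider $m$ pairs of indices and points $\theta_1,\dots,\theta_m\in\mathcal B$. Suppose that at each $\theta_t$, the $t$th pair has gap greater than $B\tau'$ and all earlier pairs have gap at most $\tau'$. Then $m\le BT$.*

*Proof.* Let $u_t$ be the unit vector along $h_i(\theta_t)-h_j(\theta_t)$, where $(i,j)$ is the $t$th pair. By (3), Proposition 1 applies to $g_t=\langle u_t,h(\cdot;\theta_t)\rangle/(2\sqrt S)$, with $N=T$ and threshold $\tau'/(2\sqrt S)$. ∎

## 4 Proofs of Convergence Analysis

If $M$ is bounded by a constant, ordinary gradient descent needs $O(1)$ passes. We therefore assume that $M$ is sufficiently large.

Put $\zeta=\omega w_J/N_1^2$. This number and all parameters of Section 2.2.1 except $b$ lie between $M^{-O(1)}$ and $M^{O(1)}$. The exponent in the hypothesis $n\ge M^C$ is chosen last. In particular, we may assume $b\le\omega n$ and $N_0b\le w_Jn$.

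### 4.1 The Schedule and the Outer Loop

**Lemma 2 (Universal Schedule).** *If $n\ge M^C$, there is a sequence of $\lceil2Mn\rceil$ indices with the following properties. Let $\mathcal I$ be any family of disjoint intervals of the sequence, each of length at least $w_Jn$.*

1. *For every labeling $[n]\to[N_1]$,*
$$\sum_{I\in\mathcal I}|I|\,\mathrm{KL}(\bar\pi_I\|\bar\nu)\le n(\log N_1+1),$$
*where $\bar\pi_I$ and $\bar\nu$ are the distributions of labels in $I$ and in $[n]$.*
2. *If all intervals in $\mathcal I$ miss the same set of at least $\zeta n$ indices, then $\sum_{I\in\mathcal I}|I|\le n(\log(1/\zeta)+2)$.*

*Proof.* Draw the entries independently from $\nu$. A family contains at most $3M/w_J$ intervals, and $\log n\le M$. So there are $\exp(M^{O(1)})$ ways to choose a family and the label counts in each of its intervals.

For a fixed labeling, the probability that an interval $I$ has a prescribed label distribution $\bar\pi_I$ is at most $\exp(-|I|\,\mathrm{KL}(\bar\pi_I\|\bar\nu))$ [8, Theorem 11.1.4]. Disjoint intervals are independent, and there are $N_1^n$ labelings. The first property therefore fails with probability at most $\exp(M^{O(1)}-n)$.

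For the second property, it suffices to consider sets of size $k=\lceil\zeta n\rceil$. There are at most $(e/\zeta)^k$ of them. A family exceeding the stated length misses a given one with probability at most $(\zeta/e^2)^k$. The failure probability is thus at most $\exp(M^{O(1)}-\zeta n)$.

For large $C$, the two failure probabilities sum to less than $1$. ∎

Since the lemma holds for all labelings and families simultaneously, we may apply it to ones that depend on the run of the algorithm.

**Lemma 3 (Outer Loop).** *For every $K\in\mathbb N$, the outer loop returns a point with $F-F_*\le1$. It uses (4) at $O(K\log M)$ points $y$, all satisfying $\|y\|\le5K\sqrt M$.*

*Proof.* Let $g_k=\nabla F(\theta_k)$ and $E_k=A_k(F(\theta_k)-F_*)+\frac12\|z_k-\theta_*\|^2$. Then
$$\begin{aligned}E_k-E_{k-1}&\le A_k\langle g_k,\theta_k-y_k\rangle+\tfrac12\alpha_k^2\|g_k\|^2\\&\le\frac{A_k}{2K^2}\Big(\|g_k+K^2(\theta_k-y_k)\|^2-K^4\|\theta_k-y_k\|^2\Big)\le\frac{A_k}{64K},\end{aligned}$$
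where the first inequality uses convexity, the second uses $\alpha_k^2\le A_k/K^2$, and the third uses (4).

We have $4\le A_{4K}\le5$, and strong convexity gives $E_0\le F(\theta_0)-F_*$. Hence
$$F(\theta_{4K})-F_*\le\tfrac14\big(F(\theta_0)-F_*\big)+\tfrac1{16}.$$
After all epochs, the error is at most $\frac12+\frac1{12}$.

The same estimates show that $E_k\le M+1$ throughout. Since $A_k\ge1/(2K^2)$ for $k\ge1$, every $\theta_k$ and $z_k$ is within $2K\sqrt{M+1}$ of $\theta_*$. The bound on $y_k$ follows. ∎

### 4.2 Properties of the Gradient Estimator

A call to $\mathrm{Est}$ makes $O(n)$ queries. For the analysis, stop the run as soon as a call ends with the total query count above $Mn$. Section 4.4 shows that this never happens. The stopped run makes at most $2Mn$ queries, so it stays within the schedule and performs at most $2M$ refinements.

In a refinement, the chosen radius satisfies $k\le\log n/\log(1+\omega)\le2M/\omega$. Consequently:

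- At most $\omega n$ indices are discarded.
- Any two members of a new stratum have gap at most $2k\rho\le r\xi$ at the refinement point.
- Members of different new strata cut from the same old stratum have gap greater than $\rho$ there.

By (5) and induction, undiscarded samples in one cell always share a stratum. There are thus at most $N_0$ strata, and their panels contain at most $w_Jn$ indices in total.

The *type* of an index records its cell and the refinement, if any, at which it is discarded. There are at most $N_1$ types. At every moment, a type is either wholly discarded or contained in one stratum.

Call a type and its members *heavy* if it has at least $b/N_1\ge\zeta n$ members, and *light* otherwise. Fewer than $b\le\omega n$ indices are light. Hence every stratum with a heavy member has a heavy panel member.

Call a batch *representative* if its type distribution satisfies $\mathrm{KL}(\bar\pi\|\bar\nu)\le\xi^2/4$. By Lemma 2, the other batches have total weight $O(T\log M)$. For a representative batch and every $a$,
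$$\big|\|\phi_a\|_{L^2(\pi)}-\|\phi_a\|_{L^2(\nu)}\big|\le\frac{2\rho}r+\big\|\sqrt{\bar\pi}-\sqrt{\bar\nu}\big\|\le\xi.\tag{10}$$
The first inequality holds because $\phi_a$ is uniformly within $\rho/r$ of a $[0,1]$-valued function of the type. The second uses $\|\sqrt{\bar\pi}-\sqrt{\bar\nu}\|^2\le\mathrm{KL}(\bar\pi\|\bar\nu)$. In particular, $|s(\pi)-s(\nu)|\le\xi$.

**Lemma 4 (Cost of the Estimator).** *If the calls to $\mathrm{Est}$ have total weight $W$, they make $O(n(W+BT\log M))$ queries.*

*Proof.* A call costs $O(n)$ times the largest batch weight it uses, with a refinement counted as weight $1$. Calls of weight $1$, and calls that return from their first batch, cost $O(nW)$ in total. Three cases remain.

*An alarm is raised.* Some pair in one stratum has gap greater than $B\tau$ at $\theta$, and a refinement at $\theta$ follows. Every pair that raises a later alarm therefore has gap at most $r\xi\le\tau$ at this $\theta$. Lemma 1, applied in reverse order of time, bounds the number of alarms by $BT$.

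*The call returns from a later batch.* The dispersions of its last two batches differ by more than $3\xi$. By (10), one of them is not representative, and we charge the call to that batch. These calls cost $O(nT\log M)$ in total.

*The loop runs out.* The last batch has weight $1/2$ and $s(\pi)>3\xi$. If it is not representative, we charge the call to it as before. Otherwise $s(\nu)>2\xi$.

In that event, take $a_G=h_j(\theta)$, with $j$ in the largest new stratum cut from $G$. Then $\phi_a\le\xi$ on these largest strata. So more than $3\xi^2n$ previously undiscarded indices lie outside them. After removing the light and the newly discarded indices, at least $\xi^2n=n/T$ heavy indices remain, and their strata have at least halved in size.

A heavy index can undergo this at most $\log_2(1/\zeta)$ times, because its stratum contains its type. Hence the event occurs $O(T\log M)$ times. ∎

A call at $\theta$ is *faulty* if its answer differs from $\nabla F(\theta)$ by more than $\mathrm{tol}(\theta)$.

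**Lemma 5 (Accuracy of the Estimator).** *The faulty calls have total weight $O(BT\log M)$.*

*Proof.* Fix one member of each heavy type. List all pairs of these members in non-increasing order of the number of refinements for which they stay in a common stratum. Go through the list, and *select* a pair if there is $\theta\in\mathcal B$ at which its gap exceeds $3B^2\tau$ while all previously selected pairs have gap at most $3B\tau$.

By Lemma 1, at most $BT$ pairs are selected. Call a batch *good* if it is representative and meets every type occurring in a selected pair. By Lemma 2, the other batches have total weight $O(BT\log M)$.

A call either returns the exact gradient or returns from a batch of at least its own weight. It therefore suffices to show that a call returning from a good batch is not faulty. Consider such a call at $\theta$. We first prove that every heavy member $i$ of a stratum $G$ satisfies
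$$\|h_i(\theta)-a_G\|\le\min\big\{5B^2\tau,\ 2r+2\sigma\|\theta-y\|\big\}.\tag{11}$$

The vector $a_G$ is within $r$ of $h_j(\theta)$ for some queried $j\in G$. This holds by definition if $G$ misses the batch, and by minimality otherwise. Moreover, $\mathrm{Solve}_0(y)$ began with a refinement at $y$, so members of $G$ have gap at most $r$ at $y$. Lipschitz continuity gives the second bound in (11).

For the first bound, note that the batch raised no alarm. Every selected pair that currently shares a stratum thus has gap at most $B\tau+2\rho\le3B\tau$ at $\theta$. If a listed pair currently shares a stratum, then so does every earlier pair. By the selection rule, its gap at $\theta$ is at most $3B^2\tau$.

Now let $j'$ be a heavy panel member of $G$. We have shown that $i$ and $j'$ have gap at most $3B^2\tau+2\rho$. The absence of an alarm also gives $\|h_{j'}(\theta)-a_G\|\le B\tau+r$. This proves (11).

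We now sum the errors over the indices. Discarded and light indices contribute $O(M\omega H)=O(1/M)$. Undiscarded indices with $\phi_a(i)<1$ contribute at most $r\le1/M$. By (10), the indices with $\phi_a(i)=1$ have mass at most $(3k+1)^2\xi^2=O(\log^2M)/T$. The total error is therefore at most
$$O(1/M)+\frac{O(\log^2M)}{B^3K}\min\big\{B^2\tau,\ \sigma\|\theta-y\|\big\}.$$

Since $K\ge K_*$, either $\sigma\le K^3$ or $S\le K^{3+2\eta/d}$. In the latter case $\tau\le2K^{3/2}$. In both cases, the error is $o(1)\cdot(\sqrt K+K^2\|\theta-y\|)$ as $M\to\infty$, which is below $\mathrm{tol}(\theta)$. ∎

### 4.3 Properties of the Proximal Solver

An attempt of $\mathrm{Solve}_j$ *fails* if it ends without returning. It is *clean* if none of its own calls to $\mathrm{Est}$ is faulty, and each of its calls to $\mathrm{Solve}_{j+1}$ returns on a non-faulty estimate.

**Lemma 6 (Clean Attempts).** *A clean attempt does not fail.*

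*Proof.* By Lemma 3 and Step 1 of Algorithm 1, the center satisfies $\|c\|\le R_j$. Let $\Phi=F+\frac{\lambda_j}2\|\cdot-c\|^2$, with minimum value $\Phi_*$. Call $\theta$ *settled* if
$$\|\nabla\Phi(\theta)\|\le2C_{j+1}\mathrm{tol}(\theta).$$
Since $2C_{j+1}+1\le C_j-1$, a clean attempt returns any settled point that it tests.

Suppose that the attempt moves from $\theta$ to $\theta'$, so that $\theta$ is unsettled. First let $j<J$, and put $g=\nabla\Phi(\theta')$. The stopping test of $\mathrm{Solve}_{j+1}$ gives
$$\|g+(B-1)\lambda_j(\theta'-\theta)\|\le C_{j+1}\mathrm{tol}(\theta').$$
If $\theta'$ is unsettled, the right side is at most $\|g\|/2$. Convexity and strong convexity then give
$$\Phi(\theta)-\Phi(\theta')\ge\langle g,\theta-\theta'\rangle\ge\frac{\|g\|^2}{2B\lambda_j}\ge\frac{\Phi(\theta')-\Phi_*}B.$$

Next let $j=J$, and put $g=\nabla\Phi(\theta)$. Now $\|v-g\|\le\|g\|/2$, and $\nabla\Phi$ is $2\lambda_J$-Lipschitz because $\lambda_J\ge\sigma$. Hence
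$$\Phi(\theta)-\Phi(\theta')\ge\frac{\|g\|^2-\|v-g\|^2}{4\lambda_J}\ge\frac38\big(\Phi(\theta)-\Phi_*\big).$$

In both cases, $\Phi-\Phi_*$ shrinks by a factor of at least $1+1/B$ along unsettled iterates. It starts at $M^{O(1)}$ or below, and it is at least $M^{-O(1)}$ at any unsettled point. So there are only $O(B\log M)<B^2$ unsettled iterates.

It remains to rule out abandonment in Step 1. Every iterate either satisfies $\Phi(\theta)\le\Phi(c)$ or is settled. In the first case,
$$\|\theta-c\|^2\le2(F(c)-F_*)\le4\sigma R_j^2.$$
In the second case,
$$\lambda_j\|\theta-c\|\le\|\nabla\Phi(\theta)\|+\|\nabla F(c)\|\le\tfrac18K^2\big(1+\|\theta-c\|+2R_j\big)+2\sigma R_j.$$
Either way, $\|\theta-c\|\le3\sigma R_j$, and so $\|\theta\|\le R_{j+1}$. ∎

### 4.4 Proof of Theorem 1

Let $n_j$ be the number of calls to $\mathrm{Est}$ made directly by $\mathrm{Solve}_j$, and let $q_j$ be the number of these that are faulty. Put $q_{J+1}=0$ and $w_{-1}=B^2$. Let $n_{-1}=O(K\log M)$ be the number of calls to $\mathrm{Solve}_0$.

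Estimates of weight $w_0=1$ are exact. Every output of $\mathrm{Solve}_0$ therefore satisfies (4), and $\nabla F$ is known there.

The routine $\mathrm{Solve}_j$ is called at most $n_{j-1}$ times. By Lemma 6, at most $q_j+q_{j+1}$ of its attempts fail. Thus
$$n_j\le B^2(n_{j-1}+q_j+q_{j+1}).$$
Multiplying by $w_j$ and applying Lemma 5, we get
$$n_jw_j\le n_{j-1}w_{j-1}+B^2q_jw_j+B^4q_{j+1}w_{j+1}\le n_{j-1}w_{j-1}+O(B^5T\log M).$$
Since $J$ is constant, the total weight of all calls is $O(B^8K\log M)$. By Lemma 4, the number of queries is
$$O(nB^8K\log M)=O(nM^{9\gamma}K_*).$$

Because $\gamma\le\frac1{20}$ and $K_*\le M^{1/3}$, this is less than $Mn$. So the run is never stopped early, and it terminates. Lemma 3 shows that its output is an $\epsilon$-approximate solution. Replacing $\gamma$ by $\min\{\gamma/9,1/20\}$ completes the proof. ∎

### 4.5 Proof of Proposition 2

Let $\kappa\in(0,1)$ be a small constant, and assume $M\ge1/\kappa$. By (3) and Proposition 3, there is a space of piecewise polynomials, of dimension $N=O((S/\kappa^2)^{d/(2\eta)})$, that approximates every $\langle u,h(\cdot;\theta)\rangle$ with $\|u\|=1$ uniformly to within $\kappa/2$. We run the outer loop with $K=N\lceil2\log M\rceil$.

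Maintain a list of vectors $\varphi_1,\dots,\varphi_t\in\mathbb R^n$, initially empty. By Carathéodory's theorem, there is a probability vector $w$ with at most $t+1$ nonzero entries such that $\langle w-\nu,\varphi_s\rangle=0$ for all $s\le t$. Let $F_w$ be a function with gradient $\nabla F(0)+\sum_iw_ih_i$. It is $1$-strongly convex, with $\sigma$-Lipschitz gradient.

Given $y$, apply accelerated gradient descent to $F_w+\frac{K^2}2\|\cdot-y\|^2$, starting at $y$. The condition number is at most $1+\sigma/K^2$. So $O((1+\sqrt\sigma/K)\log M)$ iterations produce a point $\theta$ at which the gradient has norm at most $\sqrt K/16$ [16, Section 2.2]. This point has norm $M^{O(1)}$.

Make a full pass at $\theta$. If $\|\nabla F_w(\theta)-\nabla F(\theta)\|\le\sqrt K/16$, then (4) holds. Otherwise, let $u$ be the unit vector along this difference, append $(\langle u,h_i(\theta)\rangle)_{i\in[n]}$ to the list, and try again.

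Suppose that the list reaches length $K$. Let $w^{(t)}$ be the weights in use when $\varphi_t$ was found. The matrix
$$X_{t,s}=\langle w^{(t)}-\nu,\varphi_s\rangle$$
is triangular, with diagonal entries above $\sqrt K/16$ and operator norm $M^{O(1)}$. It is also entrywise within $\kappa$ of a matrix of rank at most $N$. Its last $K-N$ singular values thus have squares summing to at most $K^2\kappa^2$, and geometric mean at most $\kappa\sqrt{2K}$. Hence
$$\frac{\sqrt K}{16}<|\det X|^{1/K}\le M^{O(N/K)}\big(\kappa\sqrt{2K}\big)^{1-N/K}=O\big(\sqrt{\kappa K}\big),$$
with a constant independent of $\kappa$. This is false for small $\kappa$.

So there are $O(K\log M)$ tries in total, and $w$ always has at most $\min\{n,K\}$ nonzero entries. Each try costs $O((n+\sqrt\sigma)\log M)$ queries, and the bound follows. ∎

## 5 Proof of Theorem 2

Symbols introduced in this section are local to it. Let $k$ be the largest power of two not exceeding $K_*/C'$, where $C'$ is a large constant. We take $C$ much larger than $C'$, so that $k\ge2$ and $n\ge2k$.

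**Hidden directions.** Put $p_0=k\lfloor p/k\rfloor\ge p/2$. Let $H_1,\dots,H_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix. Draw $s_1,\dots,s_k$ independently and uniformly from $\{\pm1\}^{p_0/k}$, and let
$$v_t=(s_t\otimes H_t)/\sqrt{p_0},$$
padded with zeros to length $p$. These vectors are independent and orthonormal. Set
$$b=4\sqrt k,\qquad a=\frac1{bk},\qquad R=36k^{3/2}.$$

Let $\chi$ be the odd function with $\chi'(s)=\min\{1,\max\{0,2-|s|\}\}$. It equals the identity on $[-1,1]$ and is bounded by $2$. Define
$$z_t(\theta)=\sum_{j=1}^p(v_t)_j\,\frac R{\sqrt{p_0}}\,\chi\Big(\frac{\sqrt{p_0}\,\theta_j}R\Big).$$
Each partial derivative of $z_t$ is at most $p_0^{-1/2}$ in magnitude, and $\nabla z_t$ is $(1/R)$-Lipschitz. Moreover, $\|\nabla(z_t-z_{t+1})\|^2\le2$ and $\sum_tz_t(\theta)^2\le\|\theta\|^2$.

For fixed $\theta$, the variable $z_t(\theta)$ is a sum of $p_0/k$ independent symmetric terms, each bounded by $2kR/p_0$. Hoeffding's inequality gives
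$$\mathbb P\big(|z_t(\theta)|>a/2\big)\le2\exp\Big(-\frac{a^2p_0}{32kR^2}\Big)=2\exp\big(-\Omega(p/k^7)\big).\tag{12}$$

**The loss.** Let $\psi$ vanish on $(-\infty,a]$ and have derivative $\min\{1,(s-a)/a\}$ for $s\ge a$. Then $\psi$ is convex, and $\psi(s)\ge\max\{0,s-2a\}$.

Choose $k$ cubes of side $1/\lceil k^{1/d}\rceil$ in $[0,1]^d$, with disjoint interiors and centers $x_0,\dots,x_{k-1}$. For $t\ge1$, let $\varphi_t$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside cube $t$, with $\varphi_t(x_t)=1$. Any sum $\sum_tc_t\varphi_t$ then has Hölder constant $O(k^{\eta/d}\max_t|c_t|)$.

Put $n_1=\lfloor n/(2k)\rfloor$, so that $n/n_1\le4k$, and define
$$f(x;\theta)=\|\theta\|^2-bz_1(\theta)+\frac{nb}{n_1}\sum_{t=1}^{k-1}\varphi_t(x)\,\psi\big(z_t(\theta)-z_{t+1}(\theta)\big).$$

We check the three assumptions. For each $x$, at most one bump is nonzero. Since $\psi$ is convex and $1$-Lipschitz, the function $\psi(z_t-z_{t+1})+\|\theta\|^2/R$ is convex. The gradient of $\psi(z_t-z_{t+1})$ is $(2/a+2/R)$-Lipschitz. Since $(b+8kb)/R\le1$, the loss is $1$-strongly convex, and its gradient has Lipschitz constant at most
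$$3+8kb/a=3+128k^3\le\sigma.$$
Each partial derivative in $\theta$ has Hölder constant
$$O\big(k^{3/2+\eta/d}/\sqrt p\big)\le\sqrt{S/p}=L_2.$$
The last two displays use $k\le K_*/C'$.

**The objective.** For each $t\in[k-1]$, we will place a set $G_t$ of $n_1$ samples at $x_t$. All other samples are placed at $x_0$. Then
$$F=\|\theta\|^2-bz_1+b\sum_{t=1}^{k-1}\psi(z_t-z_{t+1}).$$
Telescoping gives
$$F(\theta)\ge\|\theta\|^2-bz_t(\theta)-2\qquad\text{for every }t\in[k].\tag{13}$$
Averaging over $t$ yields $F_*\ge-b^2/(4k)-2=-6$. Since $F(0)=0$, the initial gap is admissible.

At $\theta=\frac2{\sqrt k}\sum_tv_t$, every $z_t$ equals $2/\sqrt k$ and $F=-4$. By (13), any point with $|z_k|\le a/2$ has $F>-3$. Such a point is not an $\epsilon$-approximate solution.

**Hiding the data.** Consider a deterministic algorithm that makes at most $(k-1)\lfloor n/2\rfloor$ queries. Extend it arbitrarily to all sequences of answers, pad it to exactly this many queries, and divide the queries into $k-1$ equal rounds.

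During round $t$, the sets $G_1,\dots,G_{t-1}$ have been chosen. Answer queries to their members truthfully, and answer all others as if the sample were at $x_0$. At the end of the round, let $G_t$ consist of the $n_1$ smallest unassigned indices that were not queried in this round. Enough exist, since $n/2-(k-2)n_1\ge n_1$.

The queries and answers through round $t$ depend only on $v_1,\dots,v_t$. The output depends only on $v_1,\dots,v_{k-1}$. By (12), a union bound, and $p\ge CK_*^7\log n$, we can fix the directions so that:

- every query $\theta$ in round $t$ has $|z_s(\theta)|\le a/2$ for all $s>t$;
- the output has $|z_k|\le a/2$.

For these directions, every answer agrees with the final dataset. Indeed, a member of $G_t$ is not queried in round $t$, and it is answered truthfully afterwards. In earlier rounds $z_t-z_{t+1}\le a$, so its gradient equals that of a sample at $x_0$.

The algorithm therefore fails on an admissible instance. Hence $\Gamma>(k-1)\lfloor n/2\rfloor=\Omega(nK_*)$. ∎

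## 6 Conclusion

We have determined, up to sub-polynomial factors, what smoothness in the data is worth to a deterministic algorithm that cannot see a large dataset. Access to the samples is needed for the $n$-independent complexity of LPI-GD. Smoothness alone still reduces the number of passes from $\sqrt\sigma$ to $\min\{\sigma^{1/3},S^{d/(3d+2\eta)}\}$.

Three questions remain. The first is the exact complexity for moderate $n$, where Proposition 2 and Theorem 2 leave a gap. The second is the complexity of randomized blind algorithms when $\sigma\gg n$. The third is whether an explicit schedule and an efficient algorithm can attain Theorem 1 with only logarithmic losses.

## Appendix A: Taylor Approximation of Hölder Functions

**Proposition 3 (Local Approximation).** *Let $g$ be $(\eta,L)$-Hölder and bounded by $H$.*

1. *On each subcube of side $1/m$, the function $g$ is within $O(Lm^{-\eta})$ of a polynomial of degree at most $l$. In coordinates rescaled to the unit cube, its coefficients are $O(H+L)$.*
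2. *For all $x,x'$, we have $|g(x)-g(x')|=O\big((H+L)\|x-x'\|^{\min\{\eta,1\}}\big)$.*

*Proof.* The degree $l$ Taylor polynomial of $g$ at $x'$ differs from $g(x)$ by at most $(L/l!)\|x-x'\|_1^\eta$ [11, Appendix A]. This gives the approximation in the first part. The polynomial is then bounded by $O(H+L)$ on the subcube. The coefficient bound follows because all norms on polynomials of degree at most $l$ are equivalent.

For $\eta\le1$, the second part follows from the definition. For $\eta>1$, apply the same argument on the whole cube to the Taylor polynomial at an arbitrary point. This bounds $\nabla g$ by $O(H+L)$ everywhere. ∎
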